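# Minimax conformal inference for random objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional profile scores yield conformal prediction sets for metric space-valued responses, and these sets are known to be asymptotically conditionally valid. We determine how accurate they can be. With $p$ predictors and smoothness $\beta$, the conditional coverage error of the realized set and the probability of its symmetric difference with the oracle set are of order $(\log n/n)^{\beta/(2\beta+p)}$. The bound holds in finite samples in every bounded separable metric space and depends on the space only through its diameter. Its uniform version over predictor levels is minimax optimal. Geometry matters when the prediction set is required to lie between two oracle sets of nearby levels. We bound this inclusion error through the Rademacher complexity of distance functions, and prove a matching lower bound on the product of any bounded separable space with a sufficiently long interval. In spaces of negative type the first rate is also attained for inclusion, whatever the dimension. In compact spaces inclusion can be arbitrarily slow.

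## 1 Introduction

Conformal prediction (Vovk et al., 2005) converts any conformity score into a set $\hat\Gamma(X_0)$ that covers a new response $Y_0$ with probability at least $1-\alpha$. This probability is an average over the predictor $X_0$. Without assumptions, informative sets cannot guarantee coverage at each predictor level (Lei and Wasserman, 2014), and the usual substitute is asymptotic conditional validity,
$$\mathbb P\{Y_0\in\hat\Gamma(X_0)\mid X_0\}\ge 1-\alpha+o_P(1).\tag{1}$$
For Euclidean responses, Chernozhukov et al. (2021) and Izbicki et al. (2022) obtained (1) by transforming a score with its conditional distribution function.

Zhou and Müller (2025), henceforth ZM, carried this approach to totally bounded metric spaces, with a score built from the distance profiles of Dubey et al. (2024). Their main result, Theorem 4, establishes (1) for local linear estimates. That conclusion is one-sided, has no rate, and does not identify the set being estimated. The analysis passes through uniform convergence over the response space, at rates that deteriorate with its entropy.

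For object responses, Lugosi and Matabuena (2025) study prediction balls. Qiu et al. (2026) propose a different profile-based score, allow unbounded spaces, and prove asymptotic conditional validity under a uniform entropy bound for metric balls. Rates for conditional coverage have been obtained in other settings. Min et al. (2026) give a general error decomposition. Conrad et al. (2026) treat realized sets for scalar responses and Hölder exponents up to one, with learned scores entering through a uniform error bound. Laplante (2026) relates coverage gaps to inclusion between oracle sets. Closest in its conclusions is Ohn (2026), who obtains the minimax coverage rate
$$r_n=(\log n/n)^{\beta/(2\beta+p)}$$
for highest-density sets, assuming a Hölder conditional density on a Euclidean box.

This paper makes three contributions. First, we prove finite-sample, two-sided bounds for profile score sets in every bounded separable metric space, with no entropy or density conditions (Theorem 1). The regularity assumptions of ZM imply ours, so their own algorithm obeys such a bound. Second, we prove inclusion between oracle sets at a rate governed by one complexity sequence of the space (Theorem 2). Third, we give matching lower bounds (Theorem 3). They show that uniform convergence over the response space can be much harder than conditional coverage, so an analysis that relies on it cannot yield Theorem 1.

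Section 2 defines the population objects. Section 3 treats estimation and coverage, Section 4 inclusion, and Section 5 lower bounds. All proofs are in the Supplement that follows the Discussion.

## 2 Conditional distance profiles and oracle sets

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that may change between occurrences. Let $(\mathcal M,d)$ be a separable metric space of diameter at most $D$, and let $\mathcal X=[0,1]^p$ carry the maximum norm $|\cdot|$. The norm of $L^1[0,D]$ is $\|\cdot\|$, and $\Lambda$ is the set of 1-Lipschitz functions on $[0,D]$ that vanish at zero. For probability measures on $\mathcal M$, $W_1(P,Q)$ is the supremum of $\int g\,\mathrm d(P-Q)$ over 1-Lipschitz $g$.

Fix a version $P_x$ of the law of $Y$ given $X=x$. Following ZM, the conditional distance profile, the average transport cost and its distribution function are
$$F_{\omega,x}(t)=P_x\{d(\omega,Y)\le t\},\qquad C(\omega\mid x)=\int\|F_{\omega,x}-F_{y,x}\|\,P_x(\mathrm dy),\qquad S(z\mid x)=P_x\{C(Y\mid x)\le z\}.$$
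For distribution functions, $\|F-G\|=\int_0^1|F^{-1}-G^{-1}|$. Each quantile of $F_{\omega,x}$ is 1-Lipschitz in $\omega$, and hence so is $C(\omega\mid x)$.

The score and the oracle sets are
$$U(\omega,x)=S\{C(\omega\mid x)\mid x\},\qquad \Gamma_a(x)=\{\omega:U(\omega,x)\le1-a\},\quad a\in\mathbb R.$$
We compare a prediction set with $\Gamma_\alpha$ in two ways. One is the probability $P_x\{\hat\Gamma(x)\triangle\Gamma_\alpha(x)\}$, computed with the sample held fixed. The other is the *inclusion error*
$$\Delta(\hat\Gamma)=\inf\{t\ge0:\ \Gamma_{\alpha+t}(x)\subset\hat\Gamma(x)\subset\Gamma_{\alpha-t}(x)\text{ for all }x\in\mathcal X\}.$$
The latter concerns every candidate object, including those outside the support of $P_x$. It is the relevant error when a prediction set is displayed on a grid or used as the feasible set of an optimization problem.

## 3 Estimation and conditional coverage

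### 3.1 Local polynomial estimates

We observe $2n$ independent copies of $(X,Y)$, $n\ge3$, and use the first $n$ for training. Let $\mathcal K\ge0$ be a Lipschitz kernel on $\mathbb R^p$, supported in $[-1,1]^p$, with $\mathcal K(0)>0$. Choose a bandwidth $h\in(0,1]$ and a degree $\ell\ge\lceil\beta\rceil-1$, and put $k=nh^p$. With $\mathbf m$ the vector of monomials of degree at most $\ell$ and $t_j=(X_j-x)/h$, define
$$M(x)=\frac1k\sum_{j=1}^n\mathbf m(t_j)\mathbf m(t_j)^\top\mathcal K(t_j),\qquad w_j(x)=\frac1k\mathbf m(0)^\top M(x)^{-1}\mathbf m(t_j)\mathcal K(t_j).\tag{2}$$
The weights are zero if $M(x)$ is singular. Let $\bar w_j(x)$ be the weights of degree zero.

The profile of a training response can be evaluated at its own predictor or at the target predictor. We cover both choices with an *anchor*, which is either *moving*, $\xi(x,u)=u$, or *frozen*, $\xi(x,u)=x$. The estimates are
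$$\begin{aligned}
\hat F_{\omega,x}(t)&=\sum_jw_j(x)\,1\{d(\omega,Y_j)\le t\},\\
\hat C(\omega\mid x)&=\sum_jw_j(x)\,\|\hat F_{\omega,x}-\hat F_{Y_j,\xi(x,X_j)}\|,\\
\tilde S(z\mid x)&=\sum_jw_j(x)\,1\{\hat C(Y_j\mid\xi(x,X_j))\le z\}.
\end{aligned}$$
All three use the same training data. Freezing the candidate sets at the target predictor is also the idea behind the calibration of Ohn (2026).

Since weights may be negative, $\tilde S$ need not be monotone. Let $\bar S$ be the last sum with its outer weights replaced by $\bar w_j(x)$, and let $\hat S$ be the projection of $\tilde S$ onto $[\bar S-\sqrt h,\bar S+\sqrt h]$.

**Algorithm 1.**

1. Compute $\hat U(\omega,x)=\hat S\{\hat C(\omega\mid x)\mid x\}$ from the training data.
2. Let $\hat Q$ be the $\lceil(n+1)(1-\alpha)\rceil$th smallest of $\hat U(Y_i,X_i)$, $n<i\le2n$, or $\infty$ if this rank exceeds $n$.
3. Return $\hat\Gamma(x)=\{\omega:\hat U(\omega,x)\le\hat Q\}$.

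By exchangeability, marginal coverage is at least $1-\alpha$ for every distribution. The algorithm of ZM is the case $p=\ell=1$ with the moving anchor and $\tilde S$ in place of $\hat S$.

### 3.2 Theoretical results

Put $\beta'=\min(\beta,1)$. Call $g:\mathcal X\to\mathbb R$ *$(\beta,L)$-smooth at $x$* if, for some polynomial $\pi$ of degree less than $\beta$ and all $u$,
$$|g(u)-g(x)|\le L|u-x|^{\beta'},\qquad|g(u)-\pi(u)|\le L|u-x|^\beta.$$
Let $H_x(z\mid u)=P_u\{C(Y\mid\xi(x,u))\le z\}$, so that $H_x(z\mid x)=S(z\mid x)$. Fix $0<\delta<\min(\alpha,1-\alpha)$.

**(C1)** $X$ has a density on $\mathcal X$ with values in $[c_1,c_2]\subset(0,\infty)$.

**(C2)** For each $x$ there is a compact interval $I_x$ at whose endpoints $S(\cdot\mid x)$ equals $1-\alpha-\delta$ and $1-\alpha+\delta$. For $z<z'$ in $I_x$ and all $u$,
$$H_x(z'\mid u)-H_x(z\mid u)\le L(z'-z+|u-x|^\beta).$$

**(C3)** For all $x$, $\omega\in\mathcal M$, $f\in\Lambda$ and $z\in I_x$, the following functions of $u$ are $(\beta,L)$-smooth at $x$:
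$$\int f\{d(\omega,y)\}P_u(\mathrm dy),\qquad\int\|F_{\omega,x}-F_{y,\xi(x,u)}\|P_u(\mathrm dy),\qquad H_x(z\mid u).$$

**(C4)** For some $\gamma>0$, $W_1(P_x,P_u)\le L|x-u|^\gamma$ for all $x,u$.

Condition (C2) limits concentration of the cost near the relevant quantile. Condition (C3) concerns the three regression functions being estimated. We say that they hold *globally* if they hold for all real $z,z'$. The exponent in (C4) does not affect the rate.

**Theorem 1.** *Assume (C1)–(C3), with either anchor, and put*
$$\epsilon_n=h^\beta+\sqrt{\log n/(nh^p)}.$$
*For every $A>0$ there is $K$, depending only on $A,\alpha,p,\ell,\mathcal K,D$ and the constants in the assumptions, such that the following hold whenever $K\epsilon_n\le1$.*

*a) For each $x$, with probability at least $1-n^{-A}$,*
$$\big|P_x\{\hat\Gamma(x)\}-(1-\alpha)\big|\le P_x\{\hat\Gamma(x)\triangle\Gamma_\alpha(x)\}\le K\epsilon_n.\tag{3}$$

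*b) Under (C4), with probability at least $1-n^{-A}$, (3) holds for all $x$ simultaneously.*

*c) If (C2) and (C3) hold globally, a) and b) also hold with $\tilde S$ in place of $\hat S$.*

The choice $h=(\log n/n)^{1/(2\beta+p)}$ gives $\epsilon_n=2r_n$. Entropy plays no role for two reasons. Profiles need to be accurate only at the observed responses and at most future responses. Also, the transport cost is an integral of one-dimensional absolute differences, so its average can be estimated uniformly over all profiles at the scalar rate. Combining pointwise concentration with a margin condition is familiar from plug-in classification (Audibert and Tsybakov, 2007).

To compare hypotheses, we recall three assumptions of ZM, where $p=1$.

- (A1): $S(z\mid x)$ is Lipschitz in both arguments.
- (A6): each profile has a continuous density that lies in $[c_3,c_4]\subset(0,\infty)$ on its support. Continuity excludes gaps, so we read this as saying that the support is an interval.
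- (A7): in particular, $\partial_x^2F_{\omega,x}(t)$ is uniformly bounded.

**Proposition 1.** *For a suitable $L$:*

*a) (A1), (A6) and (A7) imply (C2) and (C3) globally for the moving anchor, and (C4), with $\beta=\gamma\in(0,1)$ depending only on $c_4/c_3$.*

*b) Suppose the $P_u$ have densities with respect to some probability measure on $\mathcal M$ that lie between two positive constants and, as functions of $u$, in a fixed Hölder ball of order $\beta$. If (C2) holds for $u=x$, then (C2)–(C4) hold for the frozen anchor, with $\gamma=\beta'$.*

**Corollary 1.** *In the setting of Section 3.1, assume the hypotheses of Theorem 4 of ZM. Then their algorithm satisfies, with $\gamma$ from Proposition 1a,*
$$\sup_xP_x\{\hat\Gamma(x)\triangle\Gamma_\alpha(x)\}=O\Big(h^\gamma+\sqrt{\log n/(nh)}\Big)\quad\text{a.s.}$$

Averaging over the sample recovers (1). Our conditions also cover laws that those of ZM exclude. Assumption (A6) forces small balls centred in the support to have mass comparable to their radius, which rules out every bounded density on $\mathbb S^2$. Assumption (A1) fails for the uniform law on $[-1,1]$. There the profiles are stochastically ordered with means $(1+\omega^2)/2$, so $C(\omega)=\frac23|\omega|^3-\frac12\omega^2+\frac16$, which is stationary at $|\omega|=1/2$. For this law (C2) holds for every $\alpha<1/4$.

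## 4 Inclusion between oracle sets

With independent uniform signs $\sigma_i$, define
$$R_m(\mathcal M)=\sup_{y_1,\dots,y_m\in\mathcal M}\mathbb E\sup_{\omega\in\mathcal M}\Big|\frac1m\sum_{i=1}^m\sigma_id(\omega,y_i)\Big|,$$
and write $R_k=R_{\lceil k\rceil}$ for real $k$.

**Theorem 2.** *Assume (C1)–(C3) and put $\epsilon_n^*=\epsilon_n+R_k(\mathcal M)$. With $K$ as described in Theorem 1, if $K\epsilon_n^*\le1$, then with probability at least $1-n^{-A}$,*
$$\sup_{\omega,x}|\hat C(\omega\mid x)-C(\omega\mid x)|\le K\epsilon_n^*,\qquad\Delta(\hat\Gamma)\le K\epsilon_n^*.$$
*If (C2) and (C3) hold globally, $\tilde S$ may replace $\hat S$.*

Optimizing the bandwidth gives the inclusion rate
$$\rho_n(\mathcal M)=\min_{k\in\{1,\dots,n\}}\Big\{(k/n)^{\beta/p}+\sqrt{\log n/k}+R_k(\mathcal M)\Big\}.\tag{4}$$

A space has *negative type* if $d(\omega,y)=\|\Phi(\omega)-\Phi(y)\|_{\mathbb H}^2$ for some map $\Phi$ into a Hilbert space. Examples are subsets of Hilbert spaces and of $L^1$, spheres with geodesic distance, and metric trees (Meckes, 2013). They include the 2-Wasserstein space on an interval and networks with the Frobenius metric. Write $N(t)$ for the covering number of $\mathcal M$ at radius $t$.

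**Corollary 2.** *a) If $\mathcal M$ has negative type, then $R_m\le4D/\sqrt m$ and $\rho_n(\mathcal M)\lesssim r_n$.*

*b) If $\log N(t)\lesssim t^{-v}$, then $\rho_n(\mathcal M)\lesssim r_n$ for $v<2$, and $\rho_n(\mathcal M)\lesssim n^{-\beta/(v\beta+p)}$ for $v>2$.*

Theorem 3b of ZM has the stochastic term $(nh^{1+v/2})^{-1/2}$ for the cost. It requires $v<2$ and polynomial covering numbers for ball indicators. Theorem 2 replaces that term by $\{\log n/(nh)\}^{1/2}$ and needs no condition on balls. When $\beta=2$, the rate improves from $n^{-4/(10+v)}$ to $(\log n/n)^{2/5}$.

## 5 Minimax lower bounds

Let $0<\alpha<1/2$. Let $\mathcal P(\mathcal M)$ be the class of laws with uniform $X$ that satisfy (C2) and (C3) for the frozen anchor, where $L$ is a sufficiently large and $\delta$ a sufficiently small constant. The infima below range over all procedures based on $2n$ observations and auxiliary randomness.

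**Theorem 3.** *a) Suppose $\mathcal M$ contains an isometric copy of a nondegenerate interval. There is $c>0$ such that, for large $n$,*
$$\inf_{\hat\Gamma}\sup_{\mathcal P(\mathcal M)}\mathbb P\Big[\sup_x\big|P_x\{\hat\Gamma(x)\}-(1-\alpha)\big|\ge cr_n\Big]\ge\frac12 .$$
*This remains true over the laws that also satisfy (C4) with $\gamma=\beta'$.*

*b) There are $T,c>0$ and $n_0$, depending only on $\alpha,\beta,p$, with the following property. For every separable metric space $\mathcal N$ of diameter at most one, the space $\mathcal M=\mathcal N\times[-T,T]$ with the sum metric satisfies*
$$\inf_{\hat\Gamma}\sup_{\mathcal P(\mathcal M)}\mathbb P\{\Delta(\hat\Gamma)\ge c\rho_n(\mathcal M)\}\ge c,\qquad n\ge n_0.$$
*The constants $L$ and $\delta$ do not depend on $\mathcal N$.*

Part a) adapts the classical argument for sup-norm regression (Tsybakov, 2009). Unlike the coverage lower bound of Ohn (2026), it places no restriction on the procedure, because our class contains laws with atoms. Part b) and Theorem 2 identify (4) as the minimax inclusion rate for each of these product spaces, up to constants.

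**Corollary 3.** *For every $v>2$ there is a compact space with $\log N(t)\lesssim t^{-v}$ whose minimax inclusion rate is $n^{-\beta/(v\beta+p)}$. For every sequence $b_n\downarrow0$ there is a compact space whose minimax inclusion rate is at least of order $b_n$.*

On these same spaces, Theorem 1a still gives the rate $r_n$.

## 6 Discussion

The complexity of the response space does not limit conditional coverage, nor agreement with the oracle set on likely responses. It limits agreement on all candidate objects at once, and this limitation disappears under negative type.

The benchmark throughout is the oracle set of the profile score, which need not have minimal volume. The optimal bandwidth depends on $\beta$, and we have not studied adaptation. The lower bounds concern the class defined by the frozen anchor. We do not claim that (4) is sharp for spaces other than the products in Theorem 3b.

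## Supplement

In S1 and S2 we rescale so that $D=1$. The symmetrization, contraction, Khintchine, Sudakov–Fernique and Dudley inequalities are used in their standard forms (Ledoux and Talagrand, 1991).

### S1 Weights and maximal inequalities

**Lemma 1.** *Assume (C1) and $k\ge1$. There are a constant $B\ge1$ and a design event $\Omega$ with $\mathbb P(\Omega^c)\le Bne^{-k/B}$ on which the following hold for $v=w$ and $v=\bar w$ and all $x,x'$. At most $Bk$ of the $v_j(x)$ are nonzero, and these have $|X_j-x|\le h$. Moreover,*
$$|v_j(x)|\le B/k,\qquad\sum_j|v_j(x)-v_j(x')|\le B|x-x'|/h,$$
*and $\sum_jv_j(x)\pi(X_j)=\pi(x)$ for polynomials of degree at most $\ell$, respectively zero.*

*Proof.* The set $(\mathcal X-x)/h$ contains a cube of side $1/2$ with a vertex at zero, so $\mathbb EM(x)\succeq cI$ uniformly in $x$. Bernstein's inequality on a grid of mesh $h$ shows that every window of radius $h$ contains $\lesssim k$ design points. Then $M$ is Lipschitz with constant $\lesssim1/h$. Bernstein's inequality for its entries on a grid of mesh $c'h$, with $c'$ small, gives $M(x)\succeq cI/2$ everywhere. Both grids have $\lesssim h^{-p}\le n$ points, and each failure probability is $\lesssim e^{-c''k}$. The assertions now follow from (2). ∎

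Part (iv) of the next lemma is a weighted variant of known chain rules (Chu and Raginsky, 2023). Its Gaussian comparison follows the approach of Boedihardjo (2024).

**Lemma 2.** *Let $V_1,\dots,V_m$ be independent in $\mathcal M$, with $k\ge1$, $m\le Bk$ and $|v_j|\le B/k$. Put*
$$Z=\sup_g\Big|\sum_jv_j\{g_j(V_j)-\mathbb Eg_j(V_j)\}\Big|.$$
*Then $\mathbb EZ\lesssim k^{-1/2}$ for the following classes:*

*(i) $g_j(y)=1\{c_j(y)\le z\}$, $z\in\mathbb R$, for fixed measurable $c_j$;*

*(ii) $g_j(y)=f\{d(\omega,y)\}$, $f\in\Lambda$, for fixed $\omega$;*

*(iii) $g_j(y)=\|\nu-G_{j,y}\|$, with $\nu$ ranging over distribution functions, for fixed distribution functions $G_{j,y}$ measurable in $y$.*

*Further, $\mathbb EZ\lesssim k^{-1/2}+R_k$ for*

*(iv) $g_j(y)=f\{d(\omega,y)\}$, $f\in\Lambda$, $\omega\in\mathcal M$.*

*In all cases $\mathbb P(Z>\mathbb EZ+t)\le\exp\{-kt^2/(2B^3)\}$.*

*Proof.* The tail bound is the bounded differences inequality. Note that $\sum v_j^2\le B^3/k$. For (i), symmetrize, order the $c_j(V_j)$, and apply Doob's inequality to the partial sums.

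For independent $T_j\in[0,1]$ and 1-Lipschitz $f$, integration by parts gives
$$\Big|\sum_jv_j\{f(T_j)-\mathbb Ef(T_j)\}\Big|\le\int_0^1\Big|\sum_jv_j\{1(T_j\le r)-\mathbb P(T_j\le r)\}\Big|\mathrm dr.$$
The right side is free of $f$ and has mean at most $(\sum v_j^2)^{1/2}$. This proves (ii). For (iii), take $T_j=G_{j,V_j}(t)$ and $f(r)=|\nu(t)-r|$, and integrate over $t$.

For (iv), let all variables $\zeta$ be independent standard normal. By the entropy bound for Lipschitz functions on an interval, for each $l\ge0$ we can partition $\Lambda$ into at most $\exp(K2^l)$ cells of sup-norm diameter at most $2^{-l}$. Put
$$N_f=\sum_{l\ge0}2^{-l}\zeta_{l,\mathrm{cell}_l(f)}.$$
Then $\mathbb E\sup_fN_f\lesssim\sum_l2^{-l/2}<\infty$. The first $l$ with $2^{-l}<\|f-g\|_\infty$ shows that $\mathbb E(N_f-N_g)^2\ge\|f-g\|_\infty^2/2$.

Since $\Lambda=-\Lambda$, symmetrization gives $\mathbb EZ\lesssim\mathbb E\sup_{\omega,f}\sum_jv_j\zeta_jf\{d(\omega,V_j)\}$. Given the $V_j$, the squared increments of this process are at most
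$$2(B/k)^2\sum_j\{d(\omega,V_j)-d(\omega',V_j)\}^2+2(B^3/k)\|f-g\|_\infty^2.$$
They are therefore dominated by those of $\sqrt2(B/k)\sum_j\zeta_jd(\omega,V_j)+2(B^3/k)^{1/2}N_f$. By the Sudakov–Fernique inequality, it remains to bound the first term.

The sequence $\Psi(m)=mR_m$ is nondecreasing and subadditive, so $\Psi(m)\le(m+2k)R_k$. Condition on the $|\zeta_j|$ and repeat $V_j$ exactly $l_j=\lceil\zeta_j^2\rceil$ times. A sum of $l_j$ independent signs is symmetric and has mean modulus at least $\sqrt{l_j/2}\ge|\zeta_j|/\sqrt2$. Jensen's inequality and contraction give
$$\mathbb E\sup_\omega\Big|\sum_j\zeta_jd(\omega,V_j)\Big|\le\sqrt2\,\mathbb E\Psi\Big(\sum_jl_j\Big)\le\sqrt2(2m+2k)R_k.\qquad∎$$

### S2 Proofs of Theorems 1 and 2

Write $\epsilon=\epsilon_n$. By taking the final constant large, we may assume that $\epsilon$, $h$ and $\log n/k$ are below any given constant. In particular $\Omega^c$ is negligible, and we condition on a training design in $\Omega$. Each application of Lemma 2 below fails with probability at most $n^{-A'}$, where $A'$ can be made arbitrarily large by enlarging constants. We may therefore intersect polynomially many such events.

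Choose a grid of polynomial size such that every $x$ has a grid point $x'$ with $|x-x'|^{\beta'}\le n^{-2}$. For Theorem 1b, require also $|x-x'|^\gamma\le n^{-2}$. As $h\ge1/n$, moving from $x$ to $x'$ changes the weights by $O(1/n)$ in total, and $1/n\le\epsilon^2$.

For $g$ that is $(\beta,L)$-smooth at $x$, Lemma 1 gives
$$\Big|\sum_jw_j(x)g(X_j)-g(x)\Big|\le B^2Lh^\beta.\tag{5}$$
The $L^1$ norm of the distribution function of a signed measure of total mass zero equals the supremum of its integrals over $\Lambda$. The first two functions in (C3) thus give, in turn,
$$\|F_{\omega,x}-F_{\omega,u}\|\le L|x-u|^{\beta'},\qquad|C(\omega\mid x)-C(\omega\mid u)|\le3L|x-u|^{\beta'}.\tag{6}$$

*Step 1: profiles.* Put $e(\omega)=\sup_x\|\hat F_{\omega,x}-F_{\omega,x}\|$. This function is bounded by $B^2+1$ and is $(B^2+1)$-Lipschitz. Lemma 2(ii) on the grid, together with (5) and (6), shows that
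$$\mathbb P\{e(\omega)>K_1\epsilon\}\le n^{-A'}\quad\text{for each fixed }\omega.\tag{7}$$
Replacing $Y_i$ in $\hat F$ by an independent draw from $P_{X_i}$ changes $e$ by at most $B/k$ and makes it independent of $Y_i$. Hence (7) and a union bound let us assume $\max_{i\le n}e(Y_i)\lesssim\epsilon$.

*Step 2: costs.* The triangle inequality and (6) give
$$\Big|\hat C(\omega\mid x)-\sum_jw_j(x')\|F_{\omega,x'}-F_{Y_j,\xi(x',X_j)}\|\Big|\lesssim e(\omega)+\epsilon.$$
By Lemma 2(iii) and (5), the sum is within $K\epsilon$ of $C(\omega\mid x')$, for all $\omega$ and all grid points simultaneously. Therefore
$$\sup_x|\hat C(\omega\mid x)-C(\omega\mid x)|\lesssim e(\omega)+\epsilon\quad\text{for all }\omega.\tag{8}$$

*Step 3: scores.* Put $\hat c_j=\hat C(Y_j\mid\xi(x,X_j))$ and $c_j=C(Y_j\mid\xi(x',X_j))$. The $c_j$ are independent with distribution functions $H_{x'}(\cdot\mid X_j)$. By (6) and (8), $|\hat c_j-c_j|\le\eta$ for a deterministic multiple $\eta$ of $\epsilon$.

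Choose $J=[z_1,z_2]\subset I_{x'}$ with $S(z_1\mid x')=1-\alpha-\delta/2$ and $S(z_2\mid x')=1-\alpha+\delta/2$. By (C2), $J$ is at distance at least $\delta/(2L)>\eta$ from the endpoints of $I_{x'}$. For $z\in J$ and $v=w(x')$ or $\bar w(x')$, Lemma 2(i) with weights $|v_j|$ and (C2) yield
$$\sum_j|v_j|\,\big|1(\hat c_j\le z)-1(c_j\le z)\big|\le\sum_j|v_j|\,1(z-\eta<c_j\le z+\eta)\lesssim\epsilon.$$
Now apply Lemma 2(i) with weights $v_j$, and (C3). Since $Lh^{\beta'}\le L\epsilon+\sqrt h$ for small $h$,
$$|\tilde S(z\mid x)-S(z\mid x')|\le K\epsilon,\qquad|\bar S(z\mid x)-S(z\mid x')|\le K\epsilon+\sqrt h,\qquad z\in J.\tag{9}$$
Projection is 1-Lipschitz, so $|\hat S(z\mid x)-S(z\mid x')|\le2K\epsilon$ on $J$. By (6), $S(z\mid x)$ lies between $H_{x'}(z-\eta\mid x)$ and $H_{x'}(z+\eta\mid x)$. Thus (C2) and (C3) also give $|S(z\mid x)-S(z\mid x')|\lesssim\epsilon$ on $J$.

The functions $S$ and $\bar S$ are monotone, and $|\hat S-\bar S|\le\sqrt h$. Consequently both $S(z\mid x)$ and $\hat S(z\mid x)$ exceed $1-\alpha+\delta/4$ for $z>z_2$, and both are below $1-\alpha-\delta/4$ for $z<z_1$.

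Let $\Pi$ be the projection onto $[1-\alpha-\delta/4,1-\alpha+\delta/4]$. We have shown that $|\Pi\hat S-\Pi S|\lesssim\epsilon$ everywhere. By (C2), $\Pi S(\cdot\mid x)$ is $L$-Lipschitz on $\mathbb R$, so (8) gives
$$\sup_x|\Pi\hat U(\omega,x)-\Pi U(\omega,x)|\lesssim e(\omega)+\epsilon\quad\text{for all }\omega.\tag{10}$$
Under the global conditions, the first bound in (9) holds for all $z$, and (10) follows with $\tilde S$ in place of $\hat S$.

*Step 4: calibration.* Every $t$ with $|t-(1-\alpha)|\le\delta$ is a value of $S(\cdot\mid x)$, so
$$P_x\{U(Y,x)\le t\}=t.\tag{11}$$
Let $Q$ be the order statistic of the true calibration scores with the same rank as $\hat Q$. By (11) and Hoeffding's inequality, we may assume $|Q-(1-\alpha)|\lesssim\epsilon$.

Put $\mathcal B_j=\{\omega:e(\omega)>jK_1\epsilon\}$ for $j=1,2$. By (7) and independence, we may assume that no calibration response lies in $\mathcal B_1$. Since $\Pi$ commutes with order statistics, (10) gives $|\Pi\hat Q-\Pi Q|\lesssim\epsilon$. Hence $\Pi\hat Q$ is interior to the range of $\Pi$, and $|\hat Q-(1-\alpha)|\lesssim\epsilon$. Using (10) again, for all $x$,
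$$\Gamma_{\alpha+K\epsilon}(x)\setminus\mathcal B_2\subset\hat\Gamma(x)\subset\Gamma_{\alpha-K\epsilon}(x)\cup\mathcal B_2.\tag{12}$$
By (11), $P_x\{\hat\Gamma(x)\triangle\Gamma_\alpha(x)\}\le2K\epsilon+P_x(\mathcal B_2)$.

For fixed $x$, (7), Fubini's theorem and Markov's inequality give $P_x(\mathcal B_1)\le1/n$ with probability at least $1-n^{1-A'}$. This proves Theorem 1a.

For part b), impose the last bound at every grid point. The function $(e-K_1\epsilon)_+$ is bounded and Lipschitz, so (C4) gives, for all $x$,
$$K_1\epsilon\,P_x(\mathcal B_2)\le\int(e-K_1\epsilon)_+\,\mathrm dP_x\lesssim P_{x'}(\mathcal B_1)+W_1(P_x,P_{x'})\lesssim\frac1n\le\epsilon^2.$$
Part c) follows from the last sentence of Step 3.

For Theorem 2, take $\epsilon=\epsilon_n^*$ and use Lemma 2(iv) in Step 1. Then $\sup_\omega e(\omega)\le K_1\epsilon$ with the required probability, so $\mathcal B_2$ is empty. The assertions are (8) and (12). ∎

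### S3 Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* a) We first obtain (C4) by a quantitative Vitali covering argument. Let $\eta$ be the supremum of $|P_x-P_u|$ over closed balls. By (A7), $\eta\lesssim|x-u|$. By (A6), a ball of radius $r\le1/c_3$ centred in the support of $P_x$ has mass at least $c_3r$, and an annulus of width $r$ has mass at most $c_4r$.

Fix an integer $m\ge0$ and put $t_i=2^{-m-i}/c_3$. At stages $i=0,\dots,m$, add a maximal family of balls of radius $t_i$ centred in the support, keeping any two centres further apart than the sum of their radii. Let $\pi_i$ be the mass added at stage $i$, and put
$$a_i=1-\sum_{j\le i}\pi_j,\qquad b_i=\sum_{j\le i}2^{j-i}\pi_j.$$
By maximality, each support point uncovered after stage $i$ lies in an annulus of width $t_i$ around a chosen ball. Stage $j$ has at most $\pi_j/(c_3t_j)$ balls, so $a_i\le(c_4/c_3)b_i$. It follows that
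$$a_{i+1}+b_{i+1}=a_i+b_i/2\le\vartheta(a_i+b_i),\qquad\vartheta=1-\frac{c_3}{2(c_3+c_4)}.$$
Since $a_0+b_0=1$, we get $a_m\le\vartheta^m$. There are at most $4^m$ balls in all. Coupling $P_x$ and $P_u$ within them gives
$$W_1(P_x,P_u)\le2t_0+D(\vartheta^m+4^m\eta).$$
Take $m=\lfloor\log_8(1/\eta)\rfloor$, or let $m\to\infty$ if $\eta=0$. This proves (C4) with $\gamma=\log_8(1/\vartheta)<1/3$.

Both $f\{d(\omega,y)\}$ and $\|F_{\omega,x}-F_{y,x}\|$ are 1-Lipschitz in $y$, and $\|F_{y,u}-F_{y,x}\|\le W_1(P_u,P_x)$. Hence the first two functions in (C3) are smooth of order $\gamma$. Finally, $H_x(z\mid u)=S(z\mid u)$ for the moving anchor, so (A1) supplies the remaining conditions.

b) For the frozen anchor, each function in (C3) integrates a bounded function, free of $u$, against $P_u$. Integrating the Taylor expansion of the density proves (C3), and the same argument gives (C4). The bound $P_u\le KP_x$ gives (C2). ∎

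*Proof of Corollary 1.* The hypotheses of ZM include (C1), $h\to0$ and $nh/\log n\to\infty$. Combine Proposition 1a, Theorem 1b–c with $A=2$, and the Borel–Cantelli lemma. ∎

*Proof of Corollary 2.* a) Translate $\Phi$ so that it vanishes at some point. Then $\|\Phi\|_{\mathbb H}^2\le D$. The three terms of
$$d(\omega,y)=\|\Phi(\omega)\|_{\mathbb H}^2+\|\Phi(y)\|_{\mathbb H}^2-2\langle\Phi(\omega),\Phi(y)\rangle$$
contribute at most $D/\sqrt m$, $D/\sqrt m$ and $2D/\sqrt m$ to $R_m$, by the Cauchy–Schwarz inequality.

b) The map $\omega\mapsto d(\omega,\cdot)$ is an isometry for the supremum norm. Dudley's bound gives
$$R_m\lesssim m^{-1/2}+\inf_{0<t\le D}\Big\{t+m^{-1/2}\int_t^Ds^{-v/2}\mathrm ds\Big\}.$$
This is of order $m^{-1/2}$ for $v<2$ and $m^{-1/v}$ for $v>2$. Substitute into (4). ∎

*Proof of Corollary 3.* We may assume $b_1\le1/2$. The space $\mathcal N=\prod_i[-b_i,b_i]$ is compact in the supremum metric. For $m\ge2$ and unit vectors $e_i$, take $y_i=b_me_i$ and $\omega=-b_m\sum_{i\le m}\sigma_ie_i$. Then $d(\omega,y_i)=b_m(3+\sigma_i)/2$, so $R_m\ge b_m/2$. This is also clear for $m=1$. Thus $\rho_n\ge b_n/2$.

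For $b_i=i^{-1/v}/2$ we have $\log N(t)\le\sum_{i:b_i>t}\log(2b_i/t)\lesssim t^{-v}$, and (4) gives $\rho_n\gtrsim n^{-\beta/(v\beta+p)}$. Taking the product with an interval preserves both bounds. Apply Theorem 3b, Theorem 2 and Corollary 2. ∎

### S4 Proof of Theorem 3

Put
$$c_0=\tfrac12-\alpha,\qquad\tau=\min(\alpha/2,c_0/5),\qquad s_0=8/c_0,\qquad T=2(s_0+3)/c_0^2,$$
and let $I=[s_0,s_0+1]$. Suppose $\mathcal M$ contains the segment $[0,s_0+1]$ and a finite set $\mathcal E$ of diameter at most 2, such that $d(s,y)=T-s$ for $s$ in the segment and $y\in\mathcal E$. For a probability measure $\lambda$ on $\mathcal E$ and $0\le\theta\le\tau/8$, consider
$$P=a\delta_0+\tau\,\mathrm{Unif}(I)+b\lambda,\qquad a=1-\alpha-\tfrac\tau2+\theta,\quad b=\alpha-\tfrac\tau2-\theta.\tag{13}$$

**Lemma 3.** *Under (13), for all $\omega\in\mathcal M$, $s\in I$ and $y\in\mathcal E$,*
$$c_0\|F_\omega-F_0\|\le C(\omega)-C(0)\le d(\omega,0),\tag{14}$$
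$$C(0)+4\le C(s)\le C(0)+s_0+1<C(y).\tag{15}$$
*On $I$, the difference quotients of $C$ lie in $[c_0,1]$, and $S\{C(s)\}=a+\tau(s-s_0)$.*

*Proof.* The atom at zero contributes $a\|F_\omega-F_0\|$ to $C(\omega)-C(0)$. The remaining mass contributes at least $-(1-a)\|F_\omega-F_0\|$. Since $2a-1\ge2c_0-\tau\ge c_0$ and $C$ is 1-Lipschitz, (14) follows.

For $s\in I$, we have $|F_s^{-1}-F_0^{-1}|=s$ on $(\tau,a)\cup(1-b,1)$, a set of measure $1-2\tau$. Elsewhere this integrand is 1-Lipschitz in $s$. So $\|F_s-F_0\|$ is at least $s_0/2$ and has difference quotients at least $1-4\tau$. Those of $C$ are at least $a(1-4\tau)-(1-a)\ge2c_0-5\tau\ge c_0$.

For $y\in\mathcal E$, $F_y^{-1}-F_0^{-1}\ge T/2$ on $(b,a)$, and $a-b\ge2c_0$. Thus $\|F_y-F_0\|\ge c_0T$. Now (14) gives (15), and the formula for $S$ follows. ∎

Suppose all $P_x$ have the form (13) with the same $\mathcal E$, and let $\delta\le\tau/4$. By Lemma 3 we can take $I_x\subset C(I\mid x)$. On this interval $S(\cdot\mid x)$ has difference quotients in $[\tau,\tau/c_0]$, and
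$$H_x(z\mid u)=S(z\mid x)+\theta(u)-\theta(x).\tag{16}$$
In particular (C2) holds.

Fix a smooth $\psi:\mathbb R^p\to[0,1]$ supported in $(-1/2,1/2)^p$ with $\psi(0)=1$. Every translate of $\psi(\cdot/h)$ is $(\beta,Kh^{-\beta})$-smooth at every point.

**Part a).** Rescale the metric so that $\mathcal M$ contains $[0,T]$, and take $\mathcal E=\{T\}$. Let $h^\beta=r_n$, and let $x_1,\dots,x_m$, $m=\lfloor1/h\rfloor^p$, be the centres of disjoint open cubes of side $h$ in $\mathcal X$. Under hypothesis $l$, use (13) with
$$\theta(x)=\kappa h^\beta\psi\{(x-x_l)/h\}$$
for a small constant $\kappa$. Since (13) is affine in $\theta$, conditions (C3) and (C4) hold.

Let $n$ be large and $\theta=0$. A set whose mass is within $\kappa r_n/2$ of $1-\alpha$ must contain $0$, since otherwise its mass is at most $\alpha+\tau/2$. It must then exclude $T$, since otherwise its mass is at least $1-\alpha/2$. Its mass therefore increases by exactly $\kappa r_n$ when $\theta=\kappa r_n$. Evaluating at $x_l$, we see that no prediction set has uniform coverage error below $\kappa r_n/2$ under both $l$ and another hypothesis.

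The Kullback–Leibler divergence of each sample law from the one with $\theta\equiv0$ is $\lesssim n\int\theta^2\le\kappa^2\log n$, while $\log m\gtrsim\log n$. For small $\kappa$, Fano's inequality shows that every test errs with probability at least $1/2$ under some hypothesis. This proves a).

**Part b).** By Corollary 2a applied to the interval,
$$R_m(\mathcal N)\le R_m(\mathcal M)\le R_m(\mathcal N)+8T/\sqrt m.$$
It therefore suffices to prove the bound with $\rho=\rho_n(\mathcal N)\le3$. By (11), $\Delta$ is at least the smaller of $\delta$ and the uniform coverage error. So a) settles the case $\rho\le8r_n$.

Otherwise put $k=\lfloor n(\rho/4)^{p/\beta}\rfloor$, $h=(k/n)^{1/p}$ and $R=R_k(\mathcal N)$. For large $n$ we have $k\ge nr_n^{p/\beta}=r_n^{-2}\log n$. Together with (4), this gives
$$\rho/8\le h^\beta\le\rho/4,\qquad\sqrt{\log n/k}\le\rho/8,\qquad R\ge\rho/2.\tag{17}$$

*Step 1: the laws.* Choose $z_1,\dots,z_k\in\mathcal N$ that attain at least $3R/4$ in the definition of $R$, and fix $o\in\mathcal N$. Put
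$$\phi_z(\omega)=d(\omega,z)-d(z,o)-d(\omega,o)\in[-2,0],\qquad\Xi_J=\sup_{\omega\in\mathcal N}\Big|\frac1k\sum_{i\in J}\sigma_i\phi_{z_i}(\omega)\Big|,$$
and let $\Xi=\Xi_{\{1,\dots,k\}}$. The two subtracted distances change the mean by at most $2/\sqrt k$, and bounded differences give $\operatorname{Var}\Xi\le4/k$. By (17), for large $n$,
$$\mathbb E\Xi\ge R/2,\qquad\mathbb E\Xi^2\le5R^2.\tag{18}$$

Identify $s$ with $(o,s)$ and put $\tilde z=(z,T-d(z,o))$. The set $\mathcal E=\{\tilde o,\tilde z_1,\dots,\tilde z_k\}$ meets the requirements for (13). Let $x_0$ be the centre of $\mathcal X$, $\psi_h(x)=\psi\{(x-x_0)/h\}$ and $\kappa=h^\beta/R\le1/2$. For a sign vector $\sigma$, use (13) with $\theta=0$ and
$$\lambda_{\sigma,x}=\frac1{2k}\sum_{i=1}^k\Big[\{1+\kappa\sigma_i\psi_h(x)\}\delta_{\tilde z_i}+\{1-\kappa\sigma_i\psi_h(x)\}\delta_{\tilde o}\Big].$$

*Step 2: most of these laws lie in $\mathcal P(\mathcal M)$.* Let $P^0$ and $F^0$ denote the law and profiles for $\kappa=0$. Let $V_i=\tilde z_i$ if $\sigma_i=1$ and $V_i=\tilde o$ otherwise. For bounded $g$,
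$$\int g\,\mathrm dP_u=\int g\,\mathrm dP^0+b\kappa\psi_h(u)\Sigma(g),\qquad\Sigma(g)=\frac1k\sum_i\{g(V_i)-\mathbb Eg(V_i)\},$$
where the expectation is over uniform signs.

Let $Z_1$ and $Z_2$ be the suprema of $|\Sigma|$ over classes (iv) and (iii) of Lemma 2, the latter with $G_{j,y}=F^0_y$. Then $\mathbb E(Z_1+Z_2)\lesssim R$. Also $\|F_{y,x}-F^0_y\|\le Z_1$ and $|\Sigma(g)|\le\sup|g|$. Hence $|\Sigma(g)|\le Z_1+Z_2$ for the integrands of the first two functions in (C3).

These functions are therefore $(\beta,K(Z_1+Z_2)/R)$-smooth, and the third is constant by (16). By Markov's inequality, for $L$ large the law belongs to $\mathcal P(\mathcal M)$ for all but a fraction $c_0^2/80$ of the sign vectors.

*Step 3: separation of the oracle sets.* Consider (13) with $\theta=0$ and any $\lambda$ on $\mathcal E$. For $\omega\in\mathcal N$ and $2\le t\le T$, put $\omega^t=(\omega,d(\omega,o)-t)$. For $s\ge0$,
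$$d(\omega^t,s)=t+s,\qquad d(\omega^t,\tilde z)=T+t+\phi_z(\omega)\ge\max(T,t+s_0+1).$$
On $(0,1-b)$ the quantile function of the profile of $\omega^t$ is free of $\omega$. On $(1-b,1)$ it dominates that of every support point, because the support has diameter $T$. Since $\phi_z(o)=0$,
$$C_\lambda(\omega^t)-C_\lambda(o^t)=m_\lambda(\omega):=b\int\phi_z(\omega)\,\lambda(\mathrm d\tilde z).$$

The profiles of $o^t$ and of the points of the segment do not depend on $\lambda$. For $y\in\mathcal E$, the function $F_y^{-1}$ is free of $y$ and $\lambda$ on $(b,1)$, while on $(0,b)$ we have $F_y^{-1}\le2\le t=F_{o^t}^{-1}$. Thus $C_\lambda(o^t)$ is the sum of a continuous function $G(t)$, free of $\lambda$, and a constant depending on $\lambda$.

Let $q_\lambda=C_\lambda(s_0+1/2)$, so that $S(q_\lambda)=1-\alpha$. We can write
$$C_\lambda(\omega^t)-q_\lambda=G(t)-\mu_\lambda(\omega),\qquad\mu_\lambda(o)-\mu_\lambda(\omega)=m_\lambda(\omega).$$
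By (14) and (15), the left side of the first identity is negative at $t=2$. It is positive at $t=T$, because $\|F_{\omega^T}-F_0\|\ge aT\ge T/2$. So every $\mu_\lambda(\omega)$ lies in the range of $G$.

Suppose one set lies between $\Gamma_{\alpha+\eta}$ and $\Gamma_{\alpha-\eta}$ under both $\lambda$ and $\lambda'$, where $\eta<\tau/2$. By Lemma 3, under either law it contains all points with cost below $q-\eta/\tau$ and no point with cost above $q+\eta/\tau$. If $|\mu_\lambda(\omega)-\mu_{\lambda'}(\omega)|>2\eta/\tau$, choose $t$ such that $G(t)$ is the midpoint of these two values. Then $\omega^t$ is both included and excluded, which is impossible. Applying this at $\omega$ and at $o$ gives
$$\eta\ge\frac\tau4\sup_\omega|m_\lambda(\omega)-m_{\lambda'}(\omega)|.\tag{19}$$
The right side is below $\tau/2$, so (19) also holds when $\eta\ge\tau/2$.

*Step 4: unobserved signs.* We finish with the sign-flipping argument familiar from lower bounds in learning theory. Draw $\sigma$ uniformly. Generate each response from $\lambda_{\sigma,X}$ by first drawing a uniform label $i$, and reveal the labels to the statistician. Let $J$ be the set of labels carried by no observation with $\psi_h(X)>0$.

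The set $J$ is independent of $\sigma$. The probability $\mathbb P(i\in J)$ is the same for all $i$ and is at least $1-2nh^pb/k\ge2c_0$. Jensen's inequality, applied given $\sigma$ and given $J$ respectively, and (18) yield
$$\mathbb E\Xi_J\ge c_0R,\qquad\mathbb E\Xi_J^2\le5R^2.$$
By the Paley–Zygmund inequality, $\Xi_J\ge c_0R/2$ with probability at least $c_0^2/20$.

Let $\sigma'$ be $\sigma$ with its signs in $J$ reversed. Given the predictors and labels, the responses depend only on the signs outside $J$. So $(\text{data},\sigma)$ and $(\text{data},\sigma')$ have the same law. Write $\Delta_\sigma$ for the inclusion error relative to the law indexed by $\sigma$. Since $\phi_o\equiv0$, (19) at $x_0$ gives
$$\max(\Delta_\sigma,\Delta_{\sigma'})\ge\tau b\kappa\,\Xi_J/4.$$
By (17) and symmetry,
$$\mathbb P(\Delta_\sigma\ge\tau bc_0\rho/64)\ge c_0^2/40.$$
After removing the exceptional sign vectors of Step 2, some law in $\mathcal P(\mathcal M)$ gives this event probability at least $c_0^2/80$. ∎
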